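# TRAP POINTS OF BLOCK COORDINATE DESCENT FOR $\ell_1$ REGRESSION WITH GAUSSIAN PREDICTORS

Claude

*Autonomous unpublished manuscript*

Edgeworth's algorithm for $\ell_1$ regression updates one coefficient at a time and can stop short of the minimum. Wu and Lange (2008) ask for a fast repair and suggest updating pairs of coefficients. We ask how large the blocks must be in unpenalized regression on $p$ Gaussian predictors. All of the following statements hold with probability tending to one as $p\to\infty$. For any sample size $n>p$ and any error density independent of the predictors, there are nonoptimal points that cannot be improved by changing up to $p-4(p^2\log p)^{1/3}$ coefficients at once. For normal errors and $n/p^2\to\infty$, the same is true of up to $p-2p^{1/3}(\log p)^{4/3}$ coefficients. The exponent $1/3$ is exact. If, in addition, the predictors are independent and $\log n\le p^{1/4}$, then greedy descent with blocks omitting at most $p^{1/3}/(\log p)^{C_0}$ coefficients converges to the minimum from every starting point, where $C_0$ is an absolute constant.

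*Key words and phrases.* Edgeworth's algorithm, least absolute deviations, block relaxation, random matrices, convergence.

**1. Introduction.** This paper concerns the limits of coordinate descent in $\ell_1$ regression. Let $y_i$ be the response and $x_i^t$ the row of predictors for case $i$. The objective function is

$$f(\beta)=\sum_{i=1}^n|y_i-x_i^t\beta|,\qquad \beta\in\mathbb R^p.\tag{1}$$

Minimizing $f$ in one coordinate requires only a weighted median. Edgeworth (1887) built an algorithm on this fact, and Wu and Lange (2008) revived it in a greedy, lasso penalized form. Their procedure also minimizes the unpenalized criterion (1) when it re-estimates the selected coefficients. Coordinate descent for such problems remains in use [Kim and Basu (2025) and Naik and Kundu (2026)].

For $\ell_2$ regression, Wu and Lange prove that all cluster points of greedy coordinate descent are optimal. The $\ell_1$ analogue is false. Li and Arce (2004) exhibit five cases on which the algorithm is trapped, and the theory of Tseng (2001) guarantees only coordinatewise optimality. In simple linear regression, Li and Arce escape by reparameterizing and moving intercept and slope together. Wu and Lange close their paper by calling for a repair that preserves speed, and they propose applying this tactic to pairs of active parameters.

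The proposal raises two questions. Are the points that resist pairwise moves confined to contrived data? If not, how many coefficients must move together before the $\ell_2$ convergence theorem carries over? We show that, for Gaussian predictors, traps survive even when a block contains all but a vanishing fraction of the coefficients. For independent predictors, normal errors and a wide range of large sample sizes, the number of coefficients that can be held fixed is $p^{1/3}$, up to logarithmic factors.

We know of no earlier bound on the necessary block size for random data. The question parallels the study of exact neighborhoods in combinatorial local search [Papadimitriou and Steiglitz (1977)]. Our first bound uses the conic integral geometry developed for sparse recovery by Amelunxen et al. (2014) and McCoy and Tropp (2014). The sharp bounds require the law of the cases interpolated by the $\ell_1$ fit. Summing over possible sets of interpolated cases goes back to Koenker and Bassett (1978), and Knight (2008) studies their limiting distribution for fixed $p$. We derive a version in which $p$ grows and combine it with the singular value estimates of Szarek (1991).

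Section 2 defines block descent and its trap points. Section 3 treats arbitrary sample sizes, Section 4 states the cube root law, and Section 5 shows that a natural warm start lands on a trap. Section 6 discusses what remains open. Proofs appear in the Appendix.

**2. Block descent for $\ell_1$ regression.** Let $\mathcal E$ be a finite family of subspaces of $\mathbb R^p$, each of dimension $p-d$. The main example is the family $\mathcal E_d$ of all $\binom pd$ coordinate subspaces of that dimension. A move in $\mathcal E_d$ fixes $d$ coefficients and changes the others arbitrarily. Edgeworth's algorithm has $d=p-1$. Any update of a pair, however it is parameterized, is a move in $\mathcal E_{p-2}$.

We call $\beta$ a *trap point* of $\mathcal E$ if it does not minimize $f$ and yet

$$f(\beta+v)\ge f(\beta)\qquad\text{for all }v\in E,\ E\in\mathcal E.$$

It is *strict* if the inequality is strict for $v\ne0$. No descent method whose moves lie in $\mathcal E$ can leave a strict trap point, whatever its rule for choosing subspaces.

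Conversely, let *greedy block descent* take the best move available in $\mathcal E$ at each iteration. Its gain $f(\beta)-\min_E\min_{v\in E}f(\beta+v)$ is continuous in $\beta$, since each partial minimum is a finite convex function. The gain tends to 0 along the iterates, so every cluster point is a minimum point or a trap point. If there are no trap points and the minimum point is unique, then the method converges to it from every start.

Throughout we assume that $n>p$ and $y=X\beta^*+\epsilon$. The rows of $X$ are independent $N(0,\Sigma)$ vectors with $\Sigma$ nonsingular, and the vector $\epsilon$ has a density and is independent of $X$. Almost surely the minimum is attained at a point $\hat\beta$ where exactly $p$ residuals vanish. Let $Z$ index these cases, and let $A$ be the invertible matrix of their predictors. For $i\notin Z$, let $r_i$ be the residual and $\sigma_i$ its sign. Define $a\in\mathbb R^p$ by

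$$A^ta+\sum_{i\notin Z}\sigma_ix_i=0.\tag{2}$$

Optimality is equivalent to $|a_i|\le1$ for all $i$. For each of the finitely many choices of $Z$ and $\sigma$, equality has probability 0. Hence the slacks $w_i=1-|a_i|$ are positive. Writing $z=Au$, we have the identity

$$f(\hat\beta+u)-f(\hat\beta)=\phi(u)+R(u),\tag{3}$$

where

$$\phi(u)=\sum_{i=1}^p(|z_i|+a_iz_i),\qquad R(u)=2\sum_{i\notin Z}(\sigma_ix_i^tu-|r_i|)_+ .$$

The function $\phi$ dominates the norm $\psi(u)=\sum_iw_i|z_i|$, so $\hat\beta$ is unique. The remainder $R$ is convex, nonnegative and zero near the origin. An *edge* at $\hat\beta$ consists of the points $\hat\beta+\tau b$ with $\tau>0$ and $R(\tau b)=0$, where $b$ is one of the $2p$ vectors $\pm A^{-1}e_i$.

**3. Trap points for arbitrary sample sizes.** Our first result needs no further assumptions.

PROPOSITION 1. *Put $\delta=1+2\log(2p)$ and suppose $\delta\le d<p$. Let $\mathcal E$ be a nonrandom family of $K$ subspaces of dimension $p-d$. With probability at least*

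$$1-2K(e\delta/d)^{d/2},$$

*some edge at $\hat\beta$ consists of strict trap points of $\mathcal E$. For $\mathcal E=\mathcal E_d$, this probability tends to one as $p\to\infty$ if $d\ge4(p^2\log p)^{1/3}$, uniformly in $n$, $\Sigma$ and the error density.*

For example, with $p=100$ the chance that pairwise updating is free of trap points is less than $10^{-20}$, no matter how many cases are observed. An intercept that is re-optimized in every move can be included if $n>p+1$ and $2p$ is replaced by $2p+2$ in $\delta$.

**4. The critical block size in large samples.** For the remaining propositions we assume that

$$\text{the errors are i.i.d. centered normal},\qquad p\to\infty,\qquad n/p^2\to\infty.\tag{4}$$

We write $L=\log p$.

PROPOSITION 2. *Assume (4) and $L^2\le d<p$. Let $\mathcal E$ be a nonrandom family of at most $(d/L^2)^{2d}$ subspaces of dimension $p-d$. With probability tending to one, some edge at $\hat\beta$ consists of strict trap points of $\mathcal E$. In particular, this holds for $\mathcal E_d$ when $d\ge2p^{1/3}L^{4/3}$.*

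The subspaces are arbitrary, so no linear reparameterization chosen in advance can help. Taking $d=p-1$ shows that a fixed list of line search directions needs at least $p^{(2-o(1))p}$ members to avoid traps. For coordinate blocks, the next result shows that the exponent $1/3$ cannot be lowered.

PROPOSITION 3. *There is an absolute constant $C_0$ with the following property. Assume (4), that $\Sigma$ is diagonal, and that $\log n\le p^{1/4}$. If $d\le p^{1/3}/L^{C_0}$, then with probability tending to one $\mathcal E_d$ has no trap points, and greedy block descent converges to $\hat\beta$ from every starting point.*

A rough calculation suggests the exponent. Near $\hat\beta$ the level sets of $f$ are very elongated, because some slacks are of order $1/p$ and $A$ has singular values of order $p^{-1/2}$. On the flattest edge, a randomly placed subspace of codimension $d$ contains a descent direction with probability about $d^{-2d}$. There are about $(ep/d)^d$ blocks to try. These quantities balance when $d^3$ is of order $p$.

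**5. Warm starts.** Suppose that one has an exact fit and a new case arrives. It is natural to restart descent from the old estimate. Unless the blocks are nearly complete, the algorithm will not move.

PROPOSITION 4. *Assume (4) and $p^{5/6}L^{4/3}\le d<p$. Add one independent case from the same model. With probability tending to one, the estimate $\hat\beta$ from the first $n$ cases is a strict trap point of $\mathcal E_d$ for the enlarged data set.*

**6. Discussion.** On Gaussian designs, enlarging the blocks of Edgeworth's algorithm yields no guarantee of convergence to the minimum until each update is nearly as large as the original problem. A descent method with small subproblems and such a guarantee must either draw on an enormous family of directions or compute its directions from the data. The edge-following algorithms of Barrodale and Roberts (1973) and Wesolowsky (1981) do the latter, and our lower bounds do not apply to them.

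These results concern exact optimization and are compatible with the good statistical performance reported by Wu and Lange. The traps in Propositions 1 and 2 adjoin the minimum point. We have not shown that they are statistically poor or that an algorithm started at 0 reaches them. We have also left out the lasso penalty, which destroys the rotational symmetry used in the proofs. It would be interesting to remove the logarithmic gap between Propositions 2 and 3 and to find the critical exponent when $n$ is proportional to $p$.

## APPENDIX: PROOFS OF THE PROPOSITIONS

Translating and whitening the parameters carries a nonrandom family of subspaces into another one. When $\Sigma$ is diagonal, it preserves $\mathcal E_d$. We therefore take $\beta^*=0$ and $\Sigma=I$, and under (4) we scale the error variance to 1. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $P_F$ is the orthogonal projection onto a subspace or coordinate set $F$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

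*Proof of Proposition 1.* Let $\mathcal C$ be a polyhedral cone that is not a subspace, and let $g$ be standard normal. Let $J$ be the dimension of the face whose relative interior contains the projection of $g$ onto $\mathcal C$. We use three known facts [Amelunxen et al. (2014) and McCoy and Tropp (2014)]. If $E$ has codimension $d$, $O$ is a Haar orthogonal matrix, and $\mathcal C^\circ$ is the polar cone, then

$$\Pr(\mathcal C\cap OE\ne\{0\})=2\Pr(J\in\{d+1,d+3,\ldots\}),$$

$$\mathrm E J=\mathrm E\,\mathrm{dist}(g,\mathcal C^\circ)^2,\qquad \mathrm E\,x^{J/2}\le e^{(x-1)\mathrm EJ/2}\quad(x\ge1).$$

The polytope $T=\{\phi\le1\}$ has the $2p$ vertices $\pm A^{-1}e_i/(1\pm a_i)$. Their normal cones cover $\mathbb R^p$. Choose the vertex $b$ whose normal cone has the largest Gaussian measure, breaking ties by index. This measure is at least $1/(2p)$. The cone $\mathcal C$ generated by $T-b$ has this normal cone as its polar.

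The function $\mathrm{dist}(g,\mathcal C^\circ)$ is 1-Lipschitz and vanishes with probability at least $1/(2p)$. By Gaussian concentration, its mean is at most $\sqrt{2\log(2p)}$ and its variance is at most 1. Thus $\mathrm EJ\le\delta$, whatever the data. Markov's inequality with $x=d/\delta$ gives

$$\Pr(\mathcal C\cap OE\ne\{0\})\le2(e\delta/d)^{d/2}.$$

Replacing $X$ by $XO$ preserves the law of the data and replaces $\mathcal C$ by $O^t\mathcal C$. Hence the same bound holds for $\Pr(\mathcal C\cap E\neq\{0\})$ with $E$ fixed.

Now let $\hat\beta+\tau b$ lie on the edge in direction $b$. If $f(\hat\beta+\tau b+v)\le f(\hat\beta+\tau b)$, then (3) gives $\phi(b+v/\tau)\le1$, so $v\in\mathcal C$. A union bound over $\mathcal E$ proves the first assertion. The second follows from $\binom pd\le(ep/d)^d$.

With an intercept, $T$ has $2p+2$ vertices, and the argument applies to its projection onto the slope coordinates. A move of the intercept alone cannot reach the interior of $T$ from a point above a vertex of this projection. Such a move is also almost surely not flat. Its derivative on an edge is a linear function of $a$ with a constant term determined by signs, and equation (2) makes $\sum_ia_i$ an integer. To cover the exceptional case in which that integer does make the derivative vanish, strictness in the presence of an intercept is to be read as applying to moves that change some slope. $\square$

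*The law of the interpolated cases.* From now on assume (4). Put $N=n-p$ and list the cases in $Z$ first. Let $r\in\mathbb R^N$ hold the remaining residuals, and set $\bar r=r/\|r\|$ and $\alpha=\sigma^t\bar r$. Write the last $N$ rows of $X$ as $W+\bar r\xi^t$, where $W^t\bar r=0$. Equation (2) becomes

$$\xi=-(A^ta+W^t\sigma)/\alpha.\tag{A.1}$$

Thus $(A,a,r,W)$ determines the function (3).

Define a reference law $\nu$ by taking $A$, $a$, $r$ and an $N\times p$ matrix $G$ independent, with $W=(I-\bar r\bar r^t)G$. Under $\nu$, both $r$ and $G$ are standard normal, $a$ is uniform on $[-1,1]^p$, and $A$ has density $\det(A)^2/p!$ relative to a standard normal matrix. Then $A^tA$ is Wishart with $p+2$ degrees of freedom. In particular, $\|A\|\le3\sqrt p$ with probability tending to one.

LEMMA 1. *The total variation distance between $\nu$ and the law of $(A,a,r,W)$ tends to 0.*

PROOF. For a given $Z$, the change of variables from $\epsilon$ to $(\hat\beta,r)$ has Jacobian $|\det A|$. Integrate out $\hat\beta$ and sum over $Z$. Relative to independent standard normals, $(X,r)$ then has density

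$$\binom np|\det A|\det(X^tX)^{-1/2}e^{Q/2}\,1_{\{\|a\|_\infty<1\}},\qquad Q=\|r\|^2\xi^t(X^tX)^{-1}\xi.$$

Under the standard normal law, $\xi$ is standard normal and independent of $(A,r,W)$. By (A.1), replacing $\xi$ by $a$ contributes the Jacobian $\alpha^{-p}|\det A|$. The density relative to $\nu$ is therefore

$$\Lambda=\frac{n!}{N!}\Big(\frac2\pi\Big)^{p/2}\alpha^{-p}\det(X^tX)^{-1/2}e^{(Q-\|\xi\|^2)/2}.$$

By Scheffé's lemma it suffices to show that $\Lambda\to1$ in $\nu$-probability.

Let $\bar\sigma$ be the unit vector along $\sigma-\alpha\bar r$, and put $\gamma=G^t\bar\sigma$. We have $\alpha^2=(2n/\pi)\{1+O_P(n^{-1/2})\}$. Equation (A.1) then gives $\|\xi\|^2=O_P(p)$. Moreover,

$$X^tX=M+A^tA+\gamma\gamma^t+\xi\xi^t,$$

where $M$ is Wishart with $N-2$ degrees of freedom and independent of $(A,a,r,\gamma)$, hence of $\xi$. It follows that $M\preceq X^tX\preceq\{1+O_P(p/n)\}M$.

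Bartlett's decomposition now yields $\log\det(X^tX)=p\log n+o_P(1)$. Since $\|\xi\|^2/(\xi^tM^{-1}\xi)$ is chi-square with $N-p-1$ degrees of freedom,

$$Q=\|\xi\|^2\{1+O_P(n^{-1/2})\}=\|\xi\|^2+o_P(1).$$

Finally, $n!/N!=n^p\{1+o(1)\}$ and $\alpha^p=(2n/\pi)^{p/2}\{1+o_P(1)\}$. Hence $\Lambda\to1$. $\square$

We henceforth work under $\nu$ and discard events whose probability tends to 0.

*Splitting a vector.* Write $B=A^{-1}=VSU^t$, where $S$ has diagonal entries $s_1\ge\cdots\ge s_p$. We may take $U$ and $V$ Haar, with $U,V,S,a$ independent.

Szarek (1991) shows that, for $j\le p/2$, the $j$th smallest singular value of a $p\times p$ standard normal matrix lies between $cj/\sqrt p$ and $Cj/\sqrt p$, except with probability $Ce^{-cj^2}$. Adding two rows shifts the index by at most two. The $w_i$ are independent uniforms, to which binomial tail bounds apply. Using monotonicity and $\|A\|\le3\sqrt p$ for the larger indices, we may assume that

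$$c\frac{\sqrt p}j\le s_j\le C\frac{\sqrt p}j,\qquad \frac j{2p}\le w_{(j)}\le\frac{2j}p\qquad(\sqrt L\le j\le p).\tag{A.2}$$

Szarek's estimate also gives $1/s_1=O_P(p^{-1/2})$.

We will use the following standard facts. The first is in Dasgupta and Gupta (2003).

(i) If $\theta$ is uniform on the sphere and $\dim F=j$, then $\Pr(\|P_F\theta\|\le x\sqrt{j/p})\le(\sqrt e\,x)^j$.

(ii) If $F,F'$ have dimension at most $j$ and $O$ is Haar, then $\|P_FOP_{F'}\|\le C\sqrt{jL/p}$, except with probability $p^{-10j}$.

(iii) For $j$ independent standard normals, the positive parts sum to at least $j/3$ and the absolute values sum to at most $j$, except with probability $2e^{-cj}$.

(iv) The unit sphere of a $j$-dimensional space has an $\eta$-net with at most $(3/\eta)^j$ points.

Fix a sufficiently small absolute constant $c_0$. For an integer $m\ge L^2$, put $\ell=\lfloor c_0m/L\rfloor$. If $\ell\le p/3$, let $H_m$ be the union of all subspaces spanned by the first $\ell$ columns of $V$ and $2\ell$ columns of $B$. Otherwise let $H_m=\mathbb R^p$. In either case, $H_m$ is a union of at most $p^{2\ell}$ subspaces of dimension at most $3\ell$. The set $V^tH_m$ is independent of $V$, and its unit vectors have a $p^{-3}$-net of size at most $p^{12\ell}\le e^{12c_0m}$.

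LEMMA 2. *For each $m\le p$, fix a family of at most $p^{2m}$ subspaces $F$ of dimension $m$. With probability tending to one, for all $m\ge L^2$, every $u$ can be written as $u=h+\sum_kq_k$ with $h,q_k\in H_m$ and*

$$\sum_k\|q_k\|\le CL^{5/2}\frac p{m^2}\psi(u).\tag{A.3}$$

*If $m\le p$, then for every $F$ in the corresponding family,*

$$\|P_F(u-h)\|\le CL^{7/2}\frac{\sqrt p}{m^{3/2}}\psi(u).\tag{A.4}$$

PROOF. If $\ell>p/3$, take $h=u$. Otherwise let $B_\ell$ be $B$ with $s_1,\ldots,s_\ell$ replaced by 0. Divide the remaining singular values into the index ranges $(j,2j]$ for $j=\ell,2\ell,4\ell,\ldots$. Apply (A.2), fact (ii) and a union bound. For all index sets $I$ of size at most $\ell$,

$$\|B_\ell P_I\|\le C\sum_j\frac{\sqrt p}j\sqrt{\frac{jL}p}\le C\sqrt{\frac L\ell},\tag{A.5}$$

$$\|P_FB_\ell P_I\|\le C\sum_j\frac{\sqrt p}j\sqrt{\frac{(m+j)L}p}\sqrt{\frac{jL}p}\le\frac{CL^2}{\sqrt p}.$$

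Let $z=Au$, and let $I_0$ index the $\ell$ smallest slacks. As in Candès, Romberg and Tao (2006), sort the other entries of $z$ by decreasing magnitude and cut them into blocks $I_1,I_2,\ldots$ of size $\ell$. Then

$$\sum_{k\ge2}\|z_{I_k}\|\le\ell^{-1/2}\sum_{i\notin I_0}|z_i|\le2p\,\ell^{-3/2}\psi(u).$$

Take $q_k=B_\ell z_{I_k}$ for $k\ge2$ and $h=(B-B_\ell)z+B_\ell z_{I_0\cup I_1}$. These vectors belong to $H_m$, and the three displays give the result. $\square$

*Proof of Proposition 2.* We first show that $\psi$ is large on every search subspace. Let $K=|\mathcal E|$, and apply Lemma 2 with $m=d$ to the complements $F=E^\perp$. Use fact (i) with $x=e^{-2}K^{-1/d}$, and take a union bound over $F$ and the net of $V^tH_d$. The failure probability is at most $e^{-3d/2+12c_0d}$. Because $x\sqrt{d/p}\ge2p^{-3}$, we obtain

$$\|P_Fh\|\ge cK^{-1/d}\sqrt{d/p}\,\|h\|\qquad(h\in H_d).$$

If $v\in E$, then $P_Fv=0$. Thus (A.4) bounds the component $h$ of $v$, and (A.3) bounds the rest. Consequently,

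$$\psi(v)\ge\frac{c\,d^2}{pK^{1/d}L^{7/2}}\|v\|\ge\frac{c\sqrt L}p\|v\|\qquad(v\in E,\ E\in\mathcal E).\tag{A.6}$$

Next we examine the flattest edge. Let $\kappa<\kappa'$ be the two smallest of the numbers $w_i/\|Be_i\|$, with $\kappa$ attained at $i_*$. The index $i_0$ of the smallest slack is independent of $B$. Since $w_{i_0}=O_P(1/p)$ and $\|Be_{i_0}\|\ge s_1|U_{i_01}|$, we have $\kappa=O_P(1/p)$. Given $B$, $i_*$ and the other slacks, $\kappa/\kappa'$ is uniform on an interval $(0,\rho)$ with $\rho\le1$. Hence

$$\frac{\kappa}{1-\kappa/\kappa'}=O_P(1/p).$$

Let $\beta$ lie on the edge in direction $b=-\mathrm{sign}(a_{i_*})Be_{i_*}$, and suppose $f(\beta+v)\le f(\beta)$. With $z=Av$, put

$$\psi_1=w_{i_*}|z_{i_*}|,\qquad\psi_2=\sum_{i\ne i_*}w_i|z_i|.$$

By (3) and convexity, the derivative of $\phi$ at $\beta-\hat\beta$ along $v$ is nonpositive. It is also at least $\psi_2-\psi_1$, so $\psi_2\le\psi_1$. The triangle inequality gives $\|v\|\ge\psi_1/\kappa-\psi_2/\kappa'$. Therefore

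$$\psi(v)\le2\psi_1\le\frac{2\kappa}{1-\kappa/\kappa'}\|v\|.$$

With probability tending to one, this is incompatible with (A.6) unless $v=0$. Finally, $\binom pd\le(ep/d)^d\le(d/L^2)^{2d}$ when $d^3\ge epL^4$. $\square$

*Proof of Proposition 4.* Let $x_0$ be the new predictor vector after whitening. With $K^{1/d}\le ep/d$, the first inequality in (A.6) gives $\psi(v)\ge c\sqrt{pL}\,\|v\|$ on every search subspace. The new term of the objective can fall by at most $\|x_0\|\|v\|\le2\sqrt p\,\|v\|$. Thus every nonzero move from $\hat\beta$ raises the enlarged objective.

The new residual is almost surely nonzero. By (2), $\hat\beta$ can remain optimal only if one of $a\pm B^tx_0$ lies in $[-1,1]^p$. Given $B$ and $x_0$, this has probability at most $2\exp(-\|B^tx_0\|_1/2)$. Since $\|B^tx_0\|_1\ge s_1|(V^tx_0)_1|\to\infty$ in probability, the result follows. $\square$

*Proof of Proposition 3.* A trap point for larger blocks is also one for smaller blocks, so we may take $d=\lfloor p^{1/3}/L^{C_0}\rfloor$, with $C_0\ge4$. We write $\lesssim$ for an inequality up to a factor $L^C$, where $C$ does not depend on $C_0$. For every $u\neq0$ we will find a set $D$ of $d$ coordinates and a vector $v$ such that

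$$v_D=u_D,\qquad\phi(v)+R(v)<\phi(u)+R(u).\tag{A.7}$$

By (3), the move from $\hat\beta+u$ to $\hat\beta+v$ then shows that $\hat\beta+u$ is not a trap point.

The inverse Wishart mean gives $\sum_i\mathrm E\|Be_i\|^2=p$. Hence $\Pr(\kappa\le x)\le x\sum_i\mathrm E\|Be_i\|\le px$. Since $\psi(u)\ge\kappa\|u\|$, we may assume that $\|u\|/(pL)\le\psi(u)\le3p\|u\|$ for all $u$. Assign to $u$ the scale

$$m=\min\Big\{\big\lceil(p^2\psi(u)/\|u\|)^{1/3}\big\rceil,\ \lfloor p/L\rfloor\Big\}.$$

Then

$$(p/L)^{1/3}\le m\le p/L,\qquad\frac{m^3\|u\|}{8p^2}\le\psi(u)\lesssim\frac{m^3\|u\|}{p^2}.\tag{A.8}$$

In particular, $d/m\le L^{1/3-C_0}$ and $dL=o(\ell)$. The events below hold simultaneously for all $m$ in this range.

*Step 1: choosing the fixed coordinates.* A uniform unit vector has at least $m$ coordinates of magnitude at most $Cmp^{-3/2}$, except with probability $2e^{-m}$. To see this, normalize a standard normal vector and apply a binomial tail bound. A union bound over the net extends this property to all unit vectors of $H_m$.

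Decompose $u$ by Lemma 2, using the coordinate subspaces of dimension $m$ as the family. By (A.3) and (A.8), $\|h\|\lesssim\|u\|$. By (A.4), the restriction of $u$ to the $m$ smallest coordinates of $h$ has norm $\lesssim(m/p)^{3/2}\|u\|$. Let $D$ index the $d$ smallest entries of this restriction. Then

$$\|u_D\|\lesssim\sqrt d\,m\,p^{-3/2}\|u\|.\tag{A.9}$$

*Step 2: matching these coordinates cheaply.* Changing the signs of $a_i$ and of row $i$ of $A$ together leaves $\phi$ unchanged. We may therefore suppose in this step that all $a_i\le0$, with $U$ still Haar and independent of $(w,S,V)$. Let $I$ index the $m$ smallest slacks, and define

$$\mathcal K=\{Bz:\ 0\le z_i\le1\text{ on }I,\ \ z_i=0\text{ off }I,\ \ (U^tz)_j=0\text{ for }j\le\ell\}.$$

For $v\in\mathcal K$, (A.2) gives $\phi(v)\le2m^2/p$. Also $v=B_\ell z$, so splitting $I$ into $O(L)$ pieces and using (A.5) gives $\|v\|\lesssim1$.

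We claim that, for every $D$ of size $d$, the set $P_D\mathcal K$ contains the centered ball of radius $c\sqrt{m/p}$ in $\mathbb R^D$. By linear programming duality, for a unit vector $\theta\in\mathbb R^D$,

$$\max_{v\in\mathcal K}\theta^tv=\min_\omega\sum_{i\in I}\{(U\omega)_i\}_+,\tag{A.10}$$

where $\omega$ ranges over $SV^t\theta+\mathrm{span}(e_1,\ldots,e_\ell)$.

The unit vectors with at most $d$ nonzero entries have a $p^{-3}$-net of size $p^{5d}=e^{o(\ell)}$. By fact (i), coordinates $\ell+1,\ldots,2\ell$ of $V^t\theta$ have norm at least $c\sqrt{\ell/p}$ for every such $\theta$. With (A.2), this shows that every $\omega$ in (A.10) has $\|\omega\|\ge c/\sqrt\ell$.

All these $\omega$ lie in a union of at most $p^d$ subspaces of dimension at most $2\ell$ that is independent of $U$. Represent the image of a fixed unit vector under $U$ as a normalized Gaussian vector. Fact (iii) and a $p^{-3}$-net of size $e^{12c_0m}$ then give

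$$\sum_{i\in I}\{(U\omega)_i\}_+\ge cm\|\omega\|/\sqrt p$$

throughout this union. Thus (A.10) is at least $c\sqrt{m/p}$, which proves the claim.

We must also control the cases outside $Z$. Their predictors are $x_i=G_i-r_i\zeta$, where $G_i^t$ is a row of $G$ and $\zeta=(G^t\bar r-\xi)/\|r\|$ has norm $O_P(\sqrt{p/n})$. Sort the absolute residuals as $\rho_1<\cdots<\rho_N$, and let $g_1,\ldots,g_N$ be the corresponding vectors $\sigma_iG_i$. These are independent standard normal vectors, independent of $(A,a,r)$, and

$$R(v)=2\sum_i\{g_i^tv-\rho_i(1+\zeta^tv)\}_+.\tag{A.11}$$

For each $m$, each $D$ and each point of a $\frac12$-net of the unit sphere of $\mathbb R^D$, the claim supplies an extension of that point in $C\sqrt{p/m}\,\mathcal K$. Choose it as a function of $(A,a)$. There are at most $p(6p)^d$ such vectors $v$, and $\log n\le dL$. All of them therefore satisfy $\max_i|g_i^tv|\le C\sqrt{dL}\,\|v\|$.

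The convex hull of a $\frac12$-net contains the ball of radius $\frac12$. Taking convex combinations, scaling, and using (A.8) and (A.9), we obtain $v$ with $v_D=u_D$ and

$$\phi(v)\lesssim\sqrt{\frac dm}\,\psi(u),\qquad\|v\|\lesssim\frac{\sqrt{dm}}p\|u\|,\qquad\max_i|g_i^tv|\lesssim\frac{d\sqrt m}p\|u\|.\tag{A.12}$$

For large $C_0$, we have $\phi(v)\le\psi(u)/4$. To prove (A.7), it remains to show that

$$R(v)\le\max\{\psi(u)/4,\ R(u)\}.\tag{A.13}$$

*Step 3: comparing the remainders.* For $N$ uniform order statistics, the probability that the $i$th falls below $i/(NL)$ for some $i$ is $1/L$ [Daniels (1945)]. This and binomial tail bounds allow us to assume that

$$\rho_i\ge\frac i{nL}\quad\text{for all }i,\qquad\rho_i\le\frac{Ci}n\quad\text{for }L\le i\le n/4.$$

We also assume $\|\zeta\|\le\frac12$ and $\|X\|\le3\sqrt n$. Finally, apply fact (iii) on a $\frac1{50}$-net in each subspace making up $H_j$. Simultaneously for $L^2\le j\le N$ and $h\in H_j$, this gives

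$$\sum_{i\le j}(g_i^th)_+\ge\frac j4\|h\|,\qquad\sum_{i\le j}|g_i^th|\le2j\|h\|.\tag{A.14}$$

First suppose $\|u\|\le1$, so that $\|v\|\le1$. Put $\tau=n\|u\|$ and $\mu=\max_i|g_i^tv|$. At most $2nL\mu$ terms of (A.11) are nonzero. Hence

$$R(v)\le4nL\mu^2\lesssim\frac{\tau d^2m}{p^2}\|u\|.\tag{A.15}$$

If $\tau\le(m/d)^{3/2}$, then (A.8) gives $R(v)\lesssim\sqrt{d/m}\,\psi(u)$. Thus (A.13) holds for large $C_0$.

If $\tau>(m/d)^{3/2}$, put $j=\lfloor c_1\tau\rfloor$ for a small constant $c_1$. Then $L^2\le j\le n/4$. Decompose $u$ again by Lemma 2, now at scale $j$. By (A.3) and (A.8),

$$\sum_k\|q_k\|\lesssim\frac{m^3}{p\tau^2}\|u\|\le\frac{d^3}p\|u\|.$$

For large $C_0$, the sum on the left is at most $\|u\|/100$. Inequalities (A.14) then give $\sum_{i\le j}(g_i^tu)_+\ge j\|u\|/5$. For $i\le j$ and small $c_1$, we have $\rho_i(1+\zeta^tu)\le2\rho_j\le\|u\|/10$. Therefore

$$R(u)\ge j\|u\|/5\ge c\tau\|u\|.\tag{A.16}$$

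Since $d^2m/p^2\le p^{-1/3}$, comparison with (A.15) gives $R(v)\le R(u)$.

Finally suppose $\|u\|>1$. The vector $u/\|u\|$ has the same scale $m$ and has $\tau=n>(m/d)^{3/2}$, so (A.16) applies to it. Convexity and $R(0)=0$ give $R(u)\ge cn\|u\|$. On the other hand, (A.12) gives

$$R(v)\le2\|Xv\|_1\le6n\|v\|\lesssim n\sqrt{d/p}\,\|u\|.$$

Again $R(v)\le R(u)$ for large $p$. This establishes (A.13) in every case and completes the proof. $\square$
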